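# A Sharp Distortion Threshold for Nonlinear ICA with Jacobian Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsity of the Jacobian is one of the few principles that identify nonlinear independent component analysis (ICA) without side information. The theory of Structural Sparsity constrains one support pattern over the whole latent space, whereas estimators penalize the Jacobian point by point and then average. We determine how far identifiability extends to such estimators. The answer depends on the distortion, i.e., the bi-Lipschitz constant of the map between the estimated and the true sources. For any number of sources $n\ge2$, the critical distortion is exactly $1+\sqrt2$. Below it, the squared recovery error is at most a constant times the average violation of sparsity. This holds for each source separately, even if the others are entangled and mutually dependent. At the critical value, stability fails for every mixing function and every degree of undercompleteness: smooth solutions with vanishing violation converge to a $45^\circ$ rotation of the sources. Under a sparsity gap, the same threshold decides whether near-minimizers of the MCP and SCAD penalties recover the sources.

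## 1 Introduction

Nonlinear ICA seeks independent sources $\mathbf s$ behind observations $\mathbf x=\mathbf f(\mathbf s)$. The distribution of $\mathbf x$ does not determine them, because $\mathbf f$ can be composed with any map that preserves the source distribution (Hyvärinen and Pajunen, 1999). One remedy is to observe an auxiliary variable that changes this distribution (Hyvärinen et al., 2019).

Another remedy is to ask that the Jacobian of $\mathbf f$ be sparse. Zheng et al. (2022) introduced Structural Sparsity for this purpose. Zheng and Zhang (2023) extended it to undercomplete models, partial sparsity and dependent sources. Their proofs compare supports taken over the whole latent space. They conclude that the transition between two solutions has a *monomial* Jacobian, with one nonzero entry in each row and column, and with the same permutation at all points.

Estimators enforce less. The objective of Zheng and Zhang (2023) places a Jacobian penalty inside an expectation, with MCP as the preferred choice, and Shrestha et al. (2026) minimize the expected number of nonzero entries. At best, such a pointwise criterion makes the transition Jacobian nearly monomial at most points, with a permutation that may vary. If the Jacobian is continuous and exactly monomial, the permutation cannot vary, as used by Matthes et al. (2026). That argument gives nothing once the objective is only nearly minimized. Buchholz and Schölkopf (2024) prove robustness for almost isometric mixing functions, but their error bound vanishes only as the mixing becomes isometric.

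There is a real obstruction. Kleiner et al. (2026) study maps of $\mathbb R^k\times\mathbb R^k$ whose differential preserves or swaps the factors almost everywhere. Bi-Lipschitz maps of this kind split when $k\ge2$. For $k=1$, which is the case of scalar sources, they construct area-preserving bi-Lipschitz counterexamples. It remains to find how much distortion a counterexample needs, and whether more dimensions make it cheaper. The usual sharp tools for excluding such maps are planar (Faraco and Székelyhidi, 2008; Kirchheim and Székelyhidi, 2008), and planar rigidity theorems can fail in dimension three (Lamy et al., 2022).

We settle this question in every dimension. Our main result is that distortion below $1+\sqrt2$ excludes all spurious solutions, with a linear stability estimate (Thm. 3.1). Adapting the planar construction to Gaussian sources shows that stability fails at $1+\sqrt2$ itself (Thm. 4.1). This gives the exact range of distortion in which saturating penalties identify the sources (Thm. 4.2). The sparsity gap needed there holds for random supports once there are more than two observed variables per source (Prop. 4.3). Finally, averaging the Jacobian before penalizing it removes the threshold (Prop. 4.4).

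## 2 Preliminaries

Let $m\ge n\ge2$, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. We consider the process
$$\mathbf s\sim\gamma,\qquad \mathbf x=\mathbf f(\mathbf s)\in\mathbb R^m, \tag{1}$$
where $\mathbf f$ is injective and $C^1$, and its Jacobian $\mathbf J_{\mathbf f}$ has full column rank. Gaussianity is a normalization. Independent sources with positive continuous densities on intervals become Gaussian after element-wise transformations, which do not change Jacobian supports.

We write $\mathcal F$ for the set of entries of $\mathbf J_{\mathbf f}$ that are not identically zero, and $\mathcal F_{:,j}=\{i:(i,j)\in\mathcal F\}$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_0$ counts nonzero entries.

**Definition 2.1.** A bijection $\phi:\mathbb R^n\to\mathbb R^n$ has *distortion* at most $D$ if $\phi$ and $\phi^{-1}$ are $D$-Lipschitz. The set of such maps that preserve $\gamma$ is $\Phi_D$.

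Each $\phi\in\Phi_D$ gives a solution $\hat{\mathbf f}=\mathbf f\circ\phi$ with independent sources $\hat{\mathbf s}=\phi^{-1}(\mathbf s)$. It reproduces the law of $\mathbf x$ exactly, and $\mathbf J_{\hat{\mathbf f}}(\hat{\mathbf s})=\mathbf J_{\mathbf f}(\mathbf s)\mathbf J_\phi(\hat{\mathbf s})$ almost surely. Distortion is controlled by conditioning: if two embeddings have the same image and Jacobian singular values in $[a,b]$, their transition has distortion at most $b/a$.

**Definition 2.2.** For a matrix $T\in\mathbb R^{n\times n}$, let
$$\delta_i(T)=\min_j\Big(\sum_{l\ne j}|T_{il}|+\sum_{k\ne i}|T_{kj}|\Big).$$
The *defect* of $\phi$ at source $i$ is $\Delta_i(\phi)=\int\delta_i(\mathbf J_\phi)\,d\gamma$. The total defect is $\Delta=\sum_i\Delta_i$.

The minimum is inside the integral, so the estimated source matched to $s_i$ may change from point to point. In particular, $\Delta(\phi)=0$ means only that $\mathbf J_\phi$ is monomial almost everywhere.

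## 3 Identifiability with bounded distortion

We first show that, at small enough distortion, this pointwise matching is forced to be a global one.

**Theorem 3.1.** *Let $\hat{\mathbf s}\sim\gamma$ and $\mathbf s=\phi(\hat{\mathbf s})$, and fix an index $i$. Assume that:*

*i. (Bounded distortion) $\phi$ has distortion at most $D<1+\sqrt2$.*

*ii. The source $s_i$ is standard normal and independent of $(s_k)_{k\ne i}$.*

*Then, for a constant $C$ depending only on $n$ and $D$,*
$$\min_{j,\pm}\ \mathbb E\,(s_i\pm\hat s_j)^2\le C\,\Delta_i(\phi).$$
*If moreover $\phi\in\Phi_D$, then $\mathbb E|\mathbf s-P\hat{\mathbf s}|^2\le C\Delta(\phi)$ for some signed permutation matrix $P$.*

The proof is in Appx. A.1. Taking $\Delta=0$ gives a lower bound: in any dimension, a spurious solution whose transition Jacobian is monomial almost everywhere has distortion at least $1+\sqrt2$.

The first inequality allows partial sparsity and source dependence without an auxiliary variable. The other sources may depend on each other, and their defects may be large. No continuity of $\mathbf J_\phi$ is assumed.

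The constant has a geometric origin. Put $c=(D+D^{-1})/2$. We pair row $i$ of $\mathbf J_\phi$, which is a gradient, with column $i$ of $\mathbf J_\phi^{-1}$, whose divergence is controlled by independence. At zero defect, this confines the slope of any plane touching the graph of $\phi_i$ to $2n$ balls, with centres $\pm ce_j$ and radius $\sqrt{c^2-1}$. These balls are disjoint exactly when $D<1+\sqrt2$. The main work is to show that the gradient cannot pass from one ball to another.

The pairing is in the spirit of compensated compactness (Tartar, 1979). We also borrow comparison with cones from the theory of the infinity Laplacian (Crandall et al., 2001). Linear estimates for sets of gradients already known to be incompatible appear in Ball and James (2015).

## 4 Non-identifiability with larger distortion

We now show that Assumption i cannot be weakened. Let $Q$ rotate each of $\lfloor n/2\rfloor$ disjoint coordinate pairs by $45^\circ$, fixing the last coordinate if $n$ is odd.

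**Theorem 4.1.** *Let $\varepsilon>0$.*

*i. There is a $C^\infty$ diffeomorphism $\phi\in\Phi_{1+\sqrt2}$ with $\Delta(\phi)\le\varepsilon$ and $\sup_z|\phi(z)-Qz|\le\varepsilon$.*

*ii. For every $D>1+\sqrt2$, there is $\phi\in\Phi_D$ with $\Delta(\phi)=0$ and $\sup_z|\phi(z)-Qz|\le\varepsilon$.*

The proof is in Appx. A.2. It applies convex integration (Müller and Šverák, 1999, 2003) to two diagonal and two antidiagonal matrices. Such configurations are the basis of the examples of Kleiner et al. (2026), and we claim no novelty for the configuration or for the value at which it appears. We give the construction because we need the Gaussian measure, smooth maps and the endpoint. The new point is Thm. 3.1, by which no other construction does better in any dimension.

For even $n$, these solutions satisfy $\|\mathbb E[s_i\mid\hat s_j]\|_{L^2}\le1/\sqrt2+\varepsilon$ for all $i,j$. The mean correlation coefficient therefore stays below $1/\sqrt2+\varepsilon$ after any element-wise regression.

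The maps do not depend on $\mathbf f$, so more observed variables do not help. In part ii, $\mathbf J_{\hat{\mathbf f}}$ is almost surely $\mathbf J_{\mathbf f}$ with its columns permuted and rescaled. Every pointwise criterion invariant under these operations gives both solutions the same value. This does not contradict Zheng and Zhang (2023), whose constraint concerns the union of the supports over all points.

### 4.1 Results with sparsity regularization

All solutions $\mathbf f\circ\phi$ with $\phi\in\Phi_D$ fit the data equally well. A regularized population likelihood thus compares them only through
$$\mathcal R(\hat{\mathbf f})=\mathbb E\sum_{k,l}\rho\big(\mathbf J_{\hat{\mathbf f}}(\hat{\mathbf s})_{kl}\big).$$
We say that $\rho$ *saturates at* $b$ if it is even, continuous and concave on $[0,\infty)$, with $\rho(0)=0$ and $\rho=1$ on $[b,\infty)$. After normalization, this covers MCP (Zhang, 2010), SCAD (Fan and Li, 2001) and the capped $\ell_1$ penalty.

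A matrix $J$ with support $\mathcal F$ has a *sparsity gap* if $\|Jt\|_0>|\mathcal F_{:,j}|$ whenever $t_j\ne0$ and $\|t\|_0\ge2$. Conditions of this kind appear in Zheng et al. (2022) and Matthes et al. (2026). Taking $t=e_j+e_l$ shows that no column support contains another, which is equivalent to Structural Sparsity.

**Theorem 4.2.** *Consider the model in Eq. (1), and fix $D\ge1$. Assume that:*

*i. All $\mathbf J_{\mathbf f}(\mathbf s)$ lie in a compact set $\mathcal J$ of matrices with support $\mathcal F$ and a sparsity gap.*

*ii. $\rho$ saturates at some $b\le b_0$, where $b_0=b_0(\mathcal J,D)>0$ is sufficiently small.*

*Then $\mathbf f$ minimizes $\mathcal R$ over $\{\mathbf f\circ\phi:\phi\in\Phi_D\}$. If $D<1+\sqrt2$, every member of this class satisfies*
$$\min_P\mathbb E|\mathbf s-P\hat{\mathbf s}|^2\le C(\mathcal J,D)\,\big(\mathcal R(\hat{\mathbf f})-\mathcal R(\mathbf f)\big),$$
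*where $P$ ranges over signed permutations. If $D\ge1+\sqrt2$, there is a minimizing sequence with smooth $\phi_k$ such that $\phi_k-Q\to0$ uniformly.*

The proof is in Appx. A.3. Undercompleteness enters through Assumption i. For the random supports sampled by Zheng and Zhang (2023), the required degree is $m/n=2$.

**Proposition 4.3.** *Let each entry belong to $\mathcal F$ independently with probability $1/2$, and let $m/n\to a\in[1,\infty)$ as $n\to\infty$. The following hold with probability tending to one. If $a>2$, all matrices with support $\mathcal F$ outside a closed null set have a sparsity gap. If $a<2$, none has.*

The proof is in Appx. A.4. For $a>2$, Assumption i therefore holds for a generic linear map with support $\mathcal F$, plus any nonlinear term with that support and a uniformly small Jacobian.

The failure in Thm. 4.2 comes from the order of expectation and penalty. Reversing it gives
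$$\bar{\mathcal R}(\hat{\mathbf f})=\sum_{k,l}\rho\big(\mathbb E|\mathbf J_{\hat{\mathbf f}}(\hat{\mathbf s})_{kl}|\big),$$
which is a closer relaxation of the global support size.

**Proposition 4.4.** *Under the assumptions of Thm. 4.2, with any finite $D$, the function $\mathbf f$ minimizes $\bar{\mathcal R}$ over the same class. Along every minimizing sequence, $\min_P\mathbb E|\mathbf s-P\hat{\mathbf s}|^2\to0$.*

The proof is in Appx. A.5.

## 5 Conclusion

Identifiability by Jacobian sparsity passes stably from global supports to pointwise penalties if and only if the distortion is below $1+\sqrt2$. The threshold depends on neither the number of sources nor the number of observed variables.

The results concern population objectives, and our constant $C(n,D)$ comes from compactness and is not explicit. The counterexamples oscillate rapidly, so they do not cover classes with uniformly bounded second derivatives. They also do not cover the unsaturated $\ell_1$ penalty. We leave open whether a spurious solution with defect exactly zero exists at distortion exactly $1+\sqrt2$.

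# Appendix

## A Proofs

### A.1 Proof of Theorem 3.1

In this subsection, $C$ denotes constants depending only on $n$ and $D$. Integrals without a stated measure are Lebesgue integrals. Set
$$c=\frac{D+D^{-1}}2,\qquad r=\frac{D-D^{-1}}2=\sqrt{c^2-1},\qquad r_*=\frac c{\sqrt2},\qquad \sigma=\frac{r_*-r}2 .$$
The hypothesis $D<1+\sqrt2$ is equivalent to $c<\sqrt2$, and hence to $\sigma>0$.

For $e\in\mathcal E=\{\pm e_1,\dots,\pm e_n\}$, let $S_e=\{ae:D^{-1}\le a\le D\}$. This segment is a diameter of the closed ball with centre $ce$ and radius $r$. Distinct centres are at least $2r_*$ apart. Define
$$G(p)=1+|p|^2-2c\|p\|_\infty=\min_{e\in\mathcal E}|p-ce|^2-r^2 .$$

Call a pair $(u,V)$ *admissible* on an open ball $B$ if:

- $u:B\to\mathbb R$ is $D$-Lipschitz;
- $V:B\to\mathbb R^n$ is measurable, with $|V|\le D$ and $\nabla u\cdot V=1$ a.e.;
- $|\int\nabla F\cdot V|\le\int F$ for all Lipschitz $F\ge0$ with compact support in $B$.

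For such a pair, put
$$h_e=\operatorname{dist}(\nabla u,S_e),\qquad \mathsf d=\min_{e\in\mathcal E,\ a\in[1/D,D]}\big(|\nabla u-ae|+|V-a^{-1}e|\big).$$
The pair $(-u,-V)$ is admissible with the same $\mathsf d$. For $0<\ell\le1$, the rescaled pair $\big(\ell^{-1}u(x+\ell\,\cdot),V(x+\ell\,\cdot)\big)$ is also admissible. Since $a+a^{-1}\le2c$, every $p\in\mathbb R^n$ satisfies
$$(\nabla u-p)\cdot(V-p)=1-p\cdot(\nabla u+V)+|p|^2\ge G(p)-|p|\,\mathsf d. \tag{2}$$

The first lemma says that a plane whose slope lies outside the $2n$ balls cannot nearly touch the graph of $u$.

**Lemma A.1.** *For each $\delta>0$ there are $\kappa,\eta>0$, depending only on $n$ and $\delta$, with the following property. Let $(u,V)$ be admissible on a ball containing $\bar B(y,\ell)$, with $\ell\le1$. If $|p|\le3$, $G(p)\ge\delta$ and $\operatorname{avg}_{B(y,\ell)}\mathsf d\le\eta$, then*
$$\max_{|z-y|\le\ell}\big[u(z)-u(y)-p\cdot(z-y)\big]\ge\kappa\ell .$$

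*Proof.* Take $\kappa=\delta/24$. Let $w$ be the function in brackets, and suppose that $w<\kappa\ell$ on $\bar B(y,\ell)$. Then
$$F=(w+\kappa\ell-2\kappa|z-y|)_+$$
vanishes near the boundary of this ball, and we extend it by zero. We have $F\le2\kappa$, $F(y)=\kappa\ell$ and $\operatorname{Lip}F\le6+2\kappa$. So $W=\{F>0\}$ contains $B(y,c_1\ell)$, where $c_1=\kappa/(6+2\kappa)$.

By Eq. (2) and $|V-p|\le6$, a.e. on $W$,
$$\nabla F\cdot(V-p)\ge\delta-3\mathsf d-12\kappa=\delta/2-3\mathsf d .$$
Since $\int\nabla F\cdot p=0$, admissibility gives
$$\frac\delta2|W|-3\int_{B(y,\ell)}\mathsf d\le\int F\le\frac\delta{12}|W| .$$
Hence $\operatorname{avg}_{B(y,\ell)}\mathsf d>\delta c_1^n/12$. Taking $\eta=\delta c_1^n/12$ gives a contradiction. ∎

The second lemma propagates a cone bound from one scale to all smaller scales.

**Lemma A.2.** *Let $(u,V)$ be admissible on $B$, let $e\in\mathcal E$, and let $0<R\le1$. Suppose that every $x$ in a measurable set $N$ satisfies $\bar B(x,R)\subset B$ and*
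$$u(z)-u(x)-ce\cdot(z-x)\le r_*R\quad\text{whenever }|z-x|=R. \tag{3}$$
*Then $\int_Nh_e\le C\int_B\mathsf d$.*

*Proof.* We first find $\eta_1=\eta_1(n,D)>0$ such that Eq. (3) and $\operatorname{avg}_{B(x,R)}\mathsf d\le\eta_1$ imply Eq. (3) with $R/2$ in place of $R$. By rescaling, assume $x=0$, $u(0)=0$ and $R=1$. Put
$$\psi(t)=r_*t-\sigma t(1-t),\qquad \Psi(z)=ce\cdot z+\psi(|z|).$$
On $[0,1]$ we have $|\psi'-r_*|\le\sigma$. For $0<|z|\le1$, the vector $\nabla\Psi(z)$ is thus at distance between $r_*-\sigma$ and $r_*+\sigma$ from $ce$. It is therefore at distance at least $r_*-\sigma=r+\sigma$ from every centre. This gives $G(\nabla\Psi)\ge\sigma^2$. Also $|\nabla\Psi|\le c+r_*+\sigma<3$.

The function $w=u-\Psi$ is $6$-Lipschitz, vanishes at $0$, and is nonpositive on the unit sphere. If Eq. (3) fails at radius $1/2$, then $w>\sigma/4$ somewhere. A maximizer $y$ of $w$ on the closed unit ball is then more than $\sigma/24$ away from both the origin and the sphere.

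On $\bar B(y,\sigma/48)$, the Hessian of $\Psi$ is bounded by some $H=H(D)$. Take $\kappa,\eta$ from Lemma A.1 with $\delta=\sigma^2$, and fix $\ell\le\sigma/48$ with $H\ell<\kappa$. With $p=\nabla\Psi(y)$, maximality gives
$$u(z)-u(y)-p\cdot(z-y)\le\Psi(z)-\Psi(y)-p\cdot(z-y)\le H\ell^2<\kappa\ell$$
on $\bar B(y,\ell)$. Lemma A.1 forces $\operatorname{avg}_{B(y,\ell)}\mathsf d>\eta$. So $\eta_1=\eta\ell^n$ has the required property.

By the Hardy–Littlewood inequality, the maximal function of $\mathsf d\,1_B$ exceeds $\eta_1$ on a set of measure at most $C\int_B\mathsf d$. On that set we use $h_e\le2D$. At every other $x\in N$, Eq. (3) holds at all radii $2^{-k}R$. If $u$ is differentiable at $x$, it follows that $|\nabla u(x)-ce|\le r_*$.

At such a point, $h_{e'}\ge r_*-r=2\sigma$ for all $e'\ne e$. Thus either $\mathsf d<2\sigma$ and $h_e\le\mathsf d$, or $h_e\le2D\le(D/\sigma)\mathsf d$. Integrating proves the lemma. ∎

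We can now prove a local form of the theorem.

**Lemma A.3.** *There is $L=L(n,D)\ge3$ such that every pair admissible on $B(0,L)$ satisfies*
$$\min_{e\in\mathcal E}\int_{B(0,1)}h_e\le L\int_{B(0,L)}\mathsf d .$$

*Proof.* Otherwise, for each integer $k\ge3$, some pair $(u_k,V_k)$ violates the inequality with $L=k$. The left side is bounded, so $\int_{B(0,k)}\mathsf d_k\to0$. Normalize $u_k(0)=0$ and pass to a subsequence such that $u_k\to u$ locally uniformly on $\mathbb R^n$.

Call $p$ a *supergradient* of $u$ at $x_0$ if $u(z)\le u(x_0)+p\cdot(z-x_0)+o(|z-x_0|)$. Subgradients are defined by the reverse inequality. Both have norm at most $D$.

*Step 1. If $p$ is a supergradient or subgradient at $x_0$, then for some $e$ we have $p\in S_e$ and $\nabla u\in S_e$ a.e. near $x_0$.*

By symmetry, let $p$ be a supergradient. Suppose $G(p)>0$, and take $\kappa$ from Lemma A.1 with $\delta=G(p)$. For a small fixed $\ell$,
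$$\max_{|z-x_0|\le\ell}\big[u(z)-u(x_0)-p\cdot(z-x_0)\big]<\kappa\ell .$$
The same holds for $u_k$ with $k$ large, which contradicts Lemma A.1. Hence $|p-ce|\le r$ for some $e$.

Since $r<r_*$, Eq. (3) holds strictly for $u$ at $x_0$ for some small $R$. It therefore holds for all large $k$ for $u_k$, at every point of a fixed ball $N$ around $x_0$. By Lemma A.2, $\int_N\operatorname{dist}(\nabla u_k,S_e)\to0$.

The gradients converge weakly and $S_e$ is closed and convex, so $\nabla u\in S_e$ a.e. on $N$. There $u$ is a function of $e\cdot z$ with difference quotients in $[1/D,D]$. This forces $p\in S_e$.

*Step 2. There is a single $e$ with $\nabla u\in S_e$ a.e. on $\mathbb R^n$.*

Apply Step 1 at one point of differentiability, and fix the resulting $e$. By Step 1, no supergradient or subgradient $p$, at any point, has $p\cdot e\in(0,1/D)$. We claim that the quotient
$$q(x,t)=\frac{u(x+te)-u(x)}t,\qquad t>0,$$
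also avoids this interval.

Suppose that $q(x,t)=\mu\in(0,1/D)$. For $0\le\tau\le t$ and $y\perp e$, put $g(\tau,y)=u(x+\tau e+y)-u(x)-\mu\tau$. Then $g(0,0)=g(t,0)=0$. Choose a sign so that $\pm g(t/2,0)\ge0$, and consider
$$\pm g(\tau,y)+\varepsilon\tau(t-\tau)-\lambda|y|^2 .$$
This function is at least $\varepsilon t^2/4$ at $(t/2,0)$. It is at most $D^2/(4\lambda)$ on the faces $\tau=0$ and $\tau=t$, and it tends to $-\infty$ as $|y|\to\infty$. For large $\lambda$, it thus has an interior maximum. At that point $u$ has a supergradient or subgradient with $|p\cdot e-\mu|\le\varepsilon t$. For small $\varepsilon$ this is impossible, which proves the claim.

The function $q$ is continuous on the connected set $\mathbb R^n\times(0,\infty)$ and takes a value at least $1/D$. So $q\ge1/D$ everywhere. At each point of differentiability, $\nabla u$ lies in some $S_{e'}$ and has a positive component along $e$. Hence $e'=e$.

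*Step 3.* By Step 2, $u(z)-ce\cdot z$ is $r$-Lipschitz. For large $k$, Eq. (3) therefore holds for $u_k$ with $R=1$ at every $x\in B(0,1)$. Lemma A.2 then contradicts the choice of $u_k$ once $k>C$. ∎

**Proof of Theorem 3.1.** Let $u=\phi_i$ and $V=\mathbf J_\phi^{-1}e_i$. Then $\nabla u\cdot V=1$ and $|\nabla u|,|V|\in[1/D,D]$ a.e.

*The defect controls $\mathsf d$.* At a given point, let $T=\mathbf J_\phi$, let $j$ attain $\delta=\delta_i(T)$, and put $a=T_{ij}$. Then $|\nabla u-ae_j|\le\delta$ and $|Te_j-ae_i|\le\delta$. The latter gives $|e_j-aV|\le D\delta$, and the former gives $|a|\ge1/D-\delta$.

If $\delta\le1/(2D)$, replacing $|a|$ by $\max(|a|,1/D)$ shows that $\mathsf d\le C\delta$. Otherwise the same bound follows from $\mathsf d\le4D$. Thus
$$I:=\int\mathsf d\,d\gamma\le C\Delta_i(\phi).$$

*Independence controls the divergence.* Let $F$ be Lipschitz with compact support, and put $\tilde F=F\circ\phi^{-1}$. Conditioning on the other sources and integrating by parts in $s_i$ gives $\mathbb E\,\partial_i\tilde F(\mathbf s)=\mathbb E\,s_i\tilde F(\mathbf s)$. By the chain rule, this reads $\int\nabla F\cdot V\,d\gamma=\int Fu\,d\gamma$. Applying it to $F$ divided by the Gaussian density yields
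$$\int\nabla F\cdot V=\int F\,(u-z\cdot V). \tag{4}$$
Since $u$ has mean zero, $|u(0)|\le D\sqrt n$. Hence $|u-z\cdot V|\le A(1+|z|)$ with $A=2D\sqrt n$.

*Localization.* Define
$$\ell(x)=\frac1{8AL(1+|x|)},\qquad \mathsf M_ah(x)=\operatorname{avg}_{B(x,a\ell(x))}h .$$
If $|z-x|\le4L\ell(x)$, then $\ell(z)/\ell(x)\in[2/3,2]$, and the Gaussian densities at $z$ and $x$ differ by a factor of at most $2$. Fubini's theorem therefore gives, for $h\ge0$ and $1\le a\le4L$,
$$C^{-1}\int h\,d\gamma\le\int\mathsf M_ah\,d\gamma\le C\int h\,d\gamma. \tag{5}$$
By Eq. (4), the pair $(u,V)$ rescaled around $x$ by $\ell(x)$ is admissible on $B(0,L)$. Lemma A.3 gives a constant $C_0$ such that
$$\min_e\mathsf M_1h_e(x)\le C_0\,\mathsf M_L\mathsf d(x)\quad\text{for all }x. \tag{6}$$

*Gluing.* We show that, for some $e$,
$$\int h_e\,d\gamma\le CI. \tag{7}$$
Call $x$ *good* if the right side of Eq. (6) is at most $1/(3D)$, and *bad* otherwise. For $e\ne e'$ we have $h_e+h_{e'}\ge1/D$. So at a good point exactly one label $e$ has $\mathsf M_1h_e\le1/(3D)$, and all others have $\mathsf M_1h_{e'}\ge2/(3D)$. These averages are continuous in $x$. The label is therefore constant on connected sets of good points.

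We may assume that $I$ is below a small constant, since Eq. (7) is otherwise trivial. Then the closed unit ball is good. Let $e$ be its label, and let $Z$ be the set of $x$ for which the segment $[0,x]$ contains a bad point. Outside $Z$ we have $\mathsf M_1h_e\le C_0\mathsf M_L\mathsf d$.

To bound $\gamma(Z)$, take a unit vector $\omega$ whose ray contains a bad point, and let $t_0\ge1$ be the infimum of its bad radii. By continuity, $C_0\mathsf M_L\mathsf d(t_0\omega)\ge1/(3D)$. Put $\ell_0=\ell(t_0\omega)$. For $t\in[t_0,t_0+\ell_0]$, the ball $B(t\omega,4L\ell(t\omega))$ contains $B(t_0\omega,L\ell_0)$, so $\mathsf M_{4L}\mathsf d(t\omega)\ge1/C$. Since $\ell_0\ge1/(Ct_0)$,
$$\int_{t_0}^\infty t^{n-1}e^{-t^2/2}dt\le Ct_0^{n-2}e^{-t_0^2/2}\le C\int_{t_0}^{t_0+\ell_0}\mathsf M_{4L}\mathsf d(t\omega)\,t^{n-1}e^{-t^2/2}dt .$$
Integrating over $\omega$ and using Eq. (5) gives $\gamma(Z)\le CI$. Thus $\int\mathsf M_1h_e\,d\gamma\le CI+2D\gamma(Z)\le CI$, and Eq. (5) gives Eq. (7).

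*Recovering the source.* Write $\|\cdot\|$ for the norm of $L^2(\gamma)$. Let $Y=e\cdot\hat{\mathbf s}$ and $g(Y)=\mathbb E[u\mid Y]$. Both the component of $\nabla u$ orthogonal to $e$ and the negative part of $\partial_eu$ are bounded by $h_e$.

The Gaussian Poincaré inequality in the directions orthogonal to $e$ gives $\|u-g(Y)\|\le\|h_e\|$. Let $\tilde g$ have derivative $(g')_+$ and the same Gaussian mean as $g$. The one-dimensional Poincaré inequality and Jensen's inequality give $\|g(Y)-\tilde g(Y)\|\le\|h_e\|$.

The variables $u$ and $Y$ have the same law, and $\tilde g$ is nondecreasing. The monotone coupling minimizes quadratic cost on the line, so $\|Y-\tilde g(Y)\|\le\|u-\tilde g(Y)\|\le2\|h_e\|$. Therefore
$$\mathbb E(s_i-Y)^2\le16\|h_e\|^2\le32D\int h_e\,d\gamma\le C\Delta_i(\phi).$$

If $\phi\in\Phi_D$, this applies to every $i$. Two independent standard normal variables cannot both be at $L^2$ distance less than $1/\sqrt2$ from $\{\hat s_j,-\hat s_j\}$. So when $\Delta$ is below a small constant, the matches form a signed permutation. Otherwise the last assertion follows from $\mathbb E|\mathbf s-\hat{\mathbf s}|^2\le4n$. ∎

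### A.2 Proof of Theorem 4.1

It suffices to treat $n=2$ and apply the resulting map to each pair of coordinates. Put $D_*=1+\sqrt2$. For $2\times2$ matrices, both $\delta_1$ and $\delta_2$ equal
$$E_0(T)=\min\big(|T_{12}|+|T_{21}|,\ |T_{11}|+|T_{22}|\big).$$

*Step 1. An open set of matrices.* The formula
$$P=\nu\begin{pmatrix}e^\alpha\cos\theta&-e^\beta\sin\theta\\ e^{-\beta}\sin\theta&e^{-\alpha}\cos\theta\end{pmatrix},\qquad \nu>0,\quad 0<\theta<\frac\pi2,$$
defines coordinates on the matrices with this sign pattern. Let $\Lambda(\theta)=\operatorname{artanh}(\sin\theta)$, so that $e^{\pm\Lambda(\theta)}\cos\theta=1\pm\sin\theta$. Fixing $\nu,\beta$ and setting $\alpha=\alpha_0\pm\Lambda(\theta)$ gives the matrices
$$\nu\begin{pmatrix}e^{\alpha_0}(1\pm\sin\theta)&-e^\beta\sin\theta\\ e^{-\beta}\sin\theta&e^{-\alpha_0}(1\mp\sin\theta)\end{pmatrix}.$$
They form a straight segment of constant determinant, ending at a diagonal matrix when $\theta=0$. Likewise, fixing $\nu,\alpha$ and setting $\beta=\beta_0\pm\Lambda(\pi/2-\theta)$ gives a segment ending at an antidiagonal matrix when $\theta=\pi/2$.

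Each $P$ is thus joined to four monomial matrices, which we call its *tips*. The nonzero entries of the tips of $Q$ have absolute values $e^{\pm\Lambda(\pi/4)}=D_*^{\pm1}$.

For small $\delta>0$ and $0\le\tau<1/2$, define
$$O=\{P:\ |\log\nu|,|\alpha|,|\beta|<\delta,\ |\theta-\pi/4|<\delta/2\},$$
$$U=\{X+t(P-X):\ P\in O,\ X\text{ a tip of }P,\ \tau<t\le1\}.$$
For fixed $t$ and a fixed type of tip, the map $P\mapsto X+t(P-X)$ multiplies $\sin\theta$ or $\cos\theta$ by $t$ and shifts $\alpha$ or $\beta$ by a function of $\theta$. It is a local diffeomorphism, so $U$ is open.

On the four segments of $Q$ the determinant is one, so $\|T^{-1}\|=\|T\|\le(1-t)D_*+t$. By continuity, as $\delta\to0$,
$$\sup_{T\in U}\max(\|T\|,\|T^{-1}\|)\le(1-\tau)D_*+\tau+o(1). \tag{8}$$
For small $\delta$ we also have $E_0(X+t(P-X))\le2t$.

*Step 2. Splitting reduces the defect.* Define functions on $U$ by
$$E_{k+1}(P)=\inf\{\lambda E_k(P_-)+(1-\lambda)E_k(P_+)\}.$$
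The infimum is over convex combinations $P=\lambda P_-+(1-\lambda)P_+$ such that the segment $[P_-,P_+]$ lies in $U$ and has constant determinant. Trivial segments are allowed.

Constancy of the determinant means that $P^{-1}(P_+-P_-)$ is nilpotent. So we can write
$$P_\pm=P(\mathrm{Id}+t_\pm N),\qquad N=\Omega\xi\xi^\top,\qquad t_-\le0\le t_+,\qquad \lambda t_-+(1-\lambda)t_+=0,$$
where $\xi$ is a unit vector and $\Omega$ is the rotation by $90^\circ$. The same data are allowed at all matrices near $P$. By induction, each $E_k$ is therefore upper semicontinuous. The $E_k$ decrease to a function $E_\infty\le E_0$ that is convex along these segments.

We claim that $E_\infty\le2\tau$ on $U$. Let $M=\sup_OE_\infty$. Convexity along the segment from $P\in O$ toward a tip $X$ gives
$$E_\infty(X+t(P-X))\le2\tau+t(M-2\tau)_+ . \tag{9}$$

Now take any $P\in O$. If $\theta\le\pi/4$, move away from a diagonal tip until $\theta$ has increased by $\delta/4$. Since $\Lambda'=1/\cos\theta<2$ here, $\alpha$ changes by at most $\delta/2$. We choose the tip so that $\alpha$ decreases if $\alpha\ge0$ and increases otherwise. If $\theta>\pi/4$, do the same with an antidiagonal tip and $\beta$, decreasing $\theta$ by $\delta/4$.

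In both cases we reach some $P'\in O$ with $P=X+t(P'-X)$ and $1/2<t\le t_0$, where $t_0=t_0(\delta)<1$. Eq. (9) gives $M-2\tau\le t_0(M-2\tau)_+$. So $M\le2\tau$, and the claim follows from Eq. (9).

*Step 3. Realizing one splitting.* Let $\mathcal X$ be the set of $\gamma$-preserving $C^\infty$ diffeomorphisms whose Jacobian lies in $U$ everywhere. It contains $Q$. We show that for $\phi\in\mathcal X$, $k\ge0$ and $\varepsilon>0$, there is $\phi'\in\mathcal X$ with
$$\|\phi'-\phi\|_\infty\le\varepsilon,\qquad \int E_k(\mathbf J_{\phi'})\,d\gamma\le\int E_{k+1}(\mathbf J_\phi)\,d\gamma+C\varepsilon, \tag{10}$$
where $C$ is an absolute constant.

Let $z_0$ be a Lebesgue point of $E_{k+1}(\mathbf J_\phi)$, and put $P=\mathbf J_\phi(z_0)$. Choose a splitting of $P$ within $\varepsilon$ of the infimum. Choose $\zeta>0$ such that the $2\zeta$-neighbourhood of $[P_-,P_+]$ lies in $U$, and such that $E_k\le E_k(P_\pm)+\varepsilon$ within $2\zeta$ of $P_\pm$. On every small enough disc $B$ centred at $z_0$, the matrix $\mathbf J_\phi\,(\mathrm{Id}+tN)$ is within $\zeta$ of $P(\mathrm{Id}+tN)$ for all $t\in[t_-,t_+]$.

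Mollifying a step function of mean zero gives a smooth $1$-periodic $w$ with $w''\in[t_-,t_+]$. We can arrange that $w''$ equals $t_-$ and $t_+$ on fractions at least $\lambda-\varepsilon$ and $1-\lambda-\varepsilon$ of a period. Let $\chi\in C_c^\infty(B)$ take values in $[0,1]$ and equal one on a disc of measure at least $(1-\varepsilon)\gamma(B)$. With $p_\gamma$ the Gaussian density, define
$$v_K=p_\gamma^{-1}\,\Omega\nabla\big(p_\gamma\,\chi\,K^{-2}w(K\xi\cdot z)\big).$$
The field $p_\gamma v_K$ is divergence-free. The time-one flow $\psi_K$ of $v_K$ therefore preserves $\gamma$, and it is the identity outside $B$. Uniformly as $K\to\infty$,
$$v_K=O(K^{-1}),\qquad \xi\cdot v_K=O(K^{-2}),\qquad \mathbf J_{v_K}=\chi\,w''(K\xi\cdot z)N+O(K^{-1}).$$
So both $z$ and $K\xi\cdot z$ change by $O(K^{-1})$ along the flow. As $N^2=0$, the variational equation gives
$$\mathbf J_{\psi_K}(z)=\mathrm{Id}+\chi(z)\,w''(K\xi\cdot z)N+O(K^{-1}).$$
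For large $K$, the map $\phi\circ\psi_K$ thus lies in $\mathcal X$ and is within $\varepsilon$ of $\phi$. By equidistribution of the phase $K\xi\cdot z$,
$$\int_BE_k(\mathbf J_{\phi\circ\psi_K})\,d\gamma\le\big(E_{k+1}(P)+C\varepsilon\big)\gamma(B)\le\int_BE_{k+1}(\mathbf J_\phi)\,d\gamma+C\varepsilon\gamma(B).$$
The second inequality holds for small $B$ because $z_0$ is a Lebesgue point. By Vitali's covering theorem, finitely many disjoint such discs cover all but $\varepsilon$ of the measure $\gamma$. Modifying $\phi$ on each of them proves Eq. (10).

By Step 2 and dominated convergence, $\lim_k\int E_k(\mathbf J_\phi)\,d\gamma\le2\tau$. Choosing $k$ large and applying Eq. (10) $k$ times gives:

$(\ast)$ For all $\phi\in\mathcal X$ and $\varepsilon>0$, some $\phi'\in\mathcal X$ has $\|\phi'-\phi\|_\infty\le\varepsilon$ and $\int E_0(\mathbf J_{\phi'})\,d\gamma\le2\tau+\varepsilon$.

*Step 4. Part i.* Take $\tau>0$ as small as desired. Then take $\delta$ so small that the bound in Eq. (8) is below $D_*$, which gives $\mathcal X\subset\Phi_{D_*}$. Apply $(\ast)$ to $Q$.

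*Step 5. Part ii.* Take $\tau=0$, and take $\delta$ so small that $\mathcal X\subset\Phi_D$. We use the mollification argument of Müller and Šverák (2003). Let $\omega_r$ be a standard mollifier at scale $r$. Starting from $Q$, use $(\ast)$ to choose successively $\phi_k\in\mathcal X$ and $r_k\le1/k$ with
$$\int E_0(\mathbf J_{\phi_k})\,d\gamma\le\frac1k,\qquad \|\mathbf J_{\phi_k}-\omega_{r_k}*\mathbf J_{\phi_k}\|_{L^1(B(0,k))}\le\frac1k .$$
Make the successive changes so small that $\phi_k$ converges uniformly to a map $\phi$ with $\|\phi-Q\|_\infty\le\varepsilon$ and $\|\phi-\phi_k\|_\infty\le r_k/k$ for all $k$. The inverses also converge uniformly, so $\phi\in\Phi_D$.

We have $\|\omega_{r_k}*(\mathbf J_{\phi_k}-\mathbf J_\phi)\|_\infty\le C/k$, and $\omega_{r_k}*\mathbf J_\phi\to\mathbf J_\phi$ in $L^1_{\mathrm{loc}}$. Hence $\mathbf J_{\phi_k}\to\mathbf J_\phi$ in $L^1_{\mathrm{loc}}$, and $E_0(\mathbf J_\phi)=0$ a.e. ∎

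### A.3 Proof of Theorem 4.2

Constants here depend on $\mathcal J$ and $D$. Let $\mathcal K=\{T:\|T\|,\|T^{-1}\|\le D\}$ and $n_j=|\mathcal F_{:,j}|$. The sparsity gap implies $1\le n_j<m$.

By the Leibniz formula, each $T\in\mathcal K$ has a permutation $\pi$ with $|T_{\pi(l),l}|\ge c_0:=D^{1-2n}/n!$ for all $l$. Let $o_\pi(T)$ be the sum of the absolute values of the other entries. Then $\delta_i(T)\le o_\pi(T)$ for all $i$.

Let $J\in\mathcal J$, and let $t$ satisfy $|t|\le D$ and $|t_j|\ge c_0$. Put $t'=t-t_je_j$, and order the entries of $Jt$ by decreasing absolute value. We claim that there are $b_1,c_1>0$ such that:

- (a) the $n_j$-th entry has absolute value at least $b_1$;
- (b) the $(n_j+1)$-th entry has absolute value at least $c_1|t'|$.

Claim (a) follows from $\|Jt\|_0\ge n_j$ and compactness.

For (b), delete column $j$ and the rows $\mathcal F_{:,j}$ from $J$. The remaining matrix is injective, since a nonzero kernel vector added to $e_j$ would violate the gap. Its least singular value is bounded below on $\mathcal J$. So some entry of $Jt$ outside $\mathcal F_{:,j}$ has absolute value at least a constant times $|t'|$. When $|t'|$ is small, the $n_j$ entries in $\mathcal F_{:,j}$ are bounded away from zero, and (b) follows. When $|t'|$ is bounded below, (b) follows from the gap and compactness.

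Take $b_0=\min(1,b_1/(mn))$. Concavity gives $\rho(x)\ge\min(|x|,1)$. Applying (a) and (b) to each column of $T$ yields
$$\sum_{k,l}\rho\big((JT)_{kl}\big)\ge|\mathcal F|+c_2\,o_\pi(T), \tag{11}$$
and the left side equals $|\mathcal F|$ when $T$ is monomial. Thus $\mathcal R(\mathbf f)=|\mathcal F|$ and
$$\mathcal R(\mathbf f\circ\phi)-\mathcal R(\mathbf f)\ge c_2\Delta(\phi)/n .$$
This proves minimality. With Thm. 3.1, it also proves the estimate for $D<1+\sqrt2$.

The left side of Eq. (11) is continuous on the compact set $\mathcal J\times\mathcal K$, and equals $|\mathcal F|$ wherever $\sum_i\delta_i(T)=0$. So $\Delta(\phi_k)\to0$ implies $\mathcal R(\mathbf f\circ\phi_k)\to|\mathcal F|$. For $D\ge1+\sqrt2$, Thm. 4.1(i) supplies the required sequence. ∎

### A.4 Proof of Proposition 4.3

For a set $K$ of columns, let $N(K)=\bigcup_{j\in K}\mathcal F_{:,j}$. Fix $Z\subset N(K)$ with $|Z|=|K|$. For a vector $t$ with support $K$, the equations $(Jt)_Z=0$ impose $|K|$ independent linear conditions on $J$. Up to scale, $t$ has $|K|-1$ parameters. The matrices admitting such a $t$ thus form a semialgebraic set of dimension less than $|\mathcal F|$, whose closure is null. Outside the finitely many such closures,
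$$\|Jt\|_0\ge|N(K)|-|K|+1\quad\text{whenever }\operatorname{supp}t=K .$$

Let $a>2$, and fix an integer $k\ge2$ with $a(1-2^{-k})-1>a/2$. By Hoeffding's inequality and a union bound, with probability tending to one,
$$|N(K)|=(1-2^{-|K|})m+o(m)\quad\text{for all }|K|\le k .$$
The lower bound on $\|Jt\|_0$ is then at least $3m/4-o(m)$ for $2\le|K|\le k$. For $|K|>k$, it is at least $(1-2^{-k})m-n-o(m)$. Both exceed $\max_j|\mathcal F_{:,j}|=m/2+o(m)$, which proves the gap.

Let $a<2$. A matrix $J$ with a gap has full column rank. By the Leibniz formula, it also satisfies $\|JT\|_0\ge|\mathcal F|$ for every invertible $T$. Taking $T$ to be the inverse of a nonsingular $n\times n$ submatrix gives
$$|\mathcal F|\le n+(m-n)n=(a-1+o(1))n^2 .$$
With probability tending to one, $|\mathcal F|=(a/2+o(1))n^2$, which is larger. ∎

### A.5 Proof of Proposition 4.4

We use the notation of Appx. A.3. By (a), at almost every point at least $|\mathcal F|$ entries of $\mathbf J_{\hat{\mathbf f}}$ have absolute value at least $b_1$. Outside any $|\mathcal F|-1$ positions, the numbers $\mathbb E|(\mathbf J_{\hat{\mathbf f}})_{kl}|$ therefore sum to at least $b_1$. So the largest $|\mathcal F|$ of them are at least $b_1/(mn)\ge b$. Let $\hat{\mathcal F}$ be their positions. This proves $\bar{\mathcal R}(\hat{\mathbf f})\ge|\mathcal F|=\bar{\mathcal R}(\mathbf f)$.

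Take any subsequence of a minimizing sequence $\phi_k$. Since $|\phi_k(0)|\le D\sqrt n$, we may pass to a further subsequence such that $\hat{\mathcal F}$ is fixed and $\phi_k\to\phi\in\Phi_D$ locally uniformly. The entries of the estimated Jacobian outside $\hat{\mathcal F}$ tend to zero in $L^1(\gamma)$. By (a) and (b), $o_\pi(\mathbf J_{\phi_k})\to0$ in probability, where $\pi$ may depend on $k$ and on the point.

When $o_\pi$ is small, the entries $(i,l)$ of the estimated Jacobian with $i\in\mathcal F_{:,\pi(l)}$ are bounded away from zero. With probability tending to one, these $|\mathcal F|$ positions must therefore be $\hat{\mathcal F}$. The columns of $\mathcal F$ are distinct, so this determines a single permutation $\pi_0$. Hence $o_{\pi_0}(\mathbf J_{\phi_k})\to0$ in $L^1(\gamma)$.

Each coordinate of $\phi$ thus depends on one variable. It is monotone because $\phi$ is injective, and it preserves the standard normal law. So $\phi$ is a signed permutation. Dominated convergence gives $\phi_k\to\phi$ in $L^2(\gamma)$. As the subsequence was arbitrary, the proposition follows. ∎
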